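# On the Smoothed Complexity of Imitation in Mean-field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study imitation learning in mean-field games whose dynamics depend on the population. The known guarantees for this problem either grow exponentially with the horizon or require the global minimum of a nonconvex occupancy-matching problem, for which mean-field control has been proposed as a subroutine. We show that this minimization can be avoided after a small random perturbation of the game. Given query access to an arbitrary smooth perturbed kernel, our algorithm learns an $\varepsilon$-Nash equilibrium from demonstrations by solving linear least-squares problems. Its time and sample complexity are polynomial in the horizon, the size of the game, $1/\varepsilon$, the inverse size of the perturbation and the expected number of equilibria. We assume no stability, controllability or monotonicity. The proof shows that the set of occupancy measures is almost flat on an inverse-polynomial neighborhood of a typical equilibrium, however unstable the dynamics are. Without the perturbation, or without access to the dynamics away from the expert population, every algorithm needs resources exponential in the horizon.

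## 1 Introduction

Imitation learning (IL) in a mean-field game (MFG) starts from trajectories of agents who play a Nash equilibrium for an unknown reward. The learner must return a policy that is almost an equilibrium when the entire population adopts it. Ramponi et al. [1] formalized this goal as the *Nash imitation gap* and asked whether single-agent techniques can reach it.

For population-dependent dynamics, their analysis leaves two options. Behavioral cloning (BC) and adversarial imitation against the frozen expert population are easy to run, but their error bounds are exponential in the horizon. Matching the expert's occupancy measure with that of the imitating *population* has a polynomial error bound, but is a nonconvex problem. They suggested attacking it with a mean-field control (MFC) solver inside an adversarial loop. They left open both the design of an algorithm and the exchange of minimum and maximum on which this suggestion rests.

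We ask whether imitation can be efficient in samples and in computation at the same time. We give a positive answer in the framework of smoothed analysis [2], where an adversary chooses the game and nature perturbs it slightly. Our contributions are as follows.

- We give an algorithm with polynomial smoothed complexity and a Nash imitation gap of order $H^2\sqrt{SA/m}$ from $m$ demonstrations (Theorem 1). It calls no MFC solver. To our knowledge, it is the first polynomial guarantee on both time and samples that allows arbitrary smooth, and possibly unstable, population-dependent dynamics.

- We introduce a condition number for imitation and prove that it is polynomial at all but a small fraction of the equilibria of any perturbed game (Theorem 2). The main difficulty is that the equilibrium moves with the perturbation.

- We show that the occupancy measures near such an equilibrium form an almost convex set. This justifies a local version of the min–max exchange in [1] (Theorem 4).

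- We give two examples showing that neither the perturbation nor access to the kernel suffices on its own (Section 5).

## 2 Background

### 2.1 Mean-field games

An MFG has a state space $\mathcal S$ of size $S\ge2$, an action space $\mathcal A$ of size $A\ge2$, a horizon $H\ge2$, an initial distribution $\rho_0$, kernels $P_n(\cdot|s,a,\rho)$ and rewards $r_n(s,a,\rho)$. The argument $\rho\in\Delta_{\mathcal S}$ is the state distribution of the population. As in [1], a policy is a sequence $\pi=(\pi_0,\dots,\pi_{H-1})$ of maps $\mathcal S\to\Delta_{\mathcal A}$.

For $\mu\in\Delta_{\mathcal S\times\mathcal A}$, write $(M\mu)(s)=\sum_a\mu(s,a)$ and
$$F_n(\mu)=\sum_{s,a}\mu(s,a)P_n(\cdot|s,a,M\mu).$$
A population that follows $\pi$ has state distributions $\rho^{(\pi)}_n$ and occupancy measures $\mu^{(\pi)}_n$ given by
$$\rho_0^{(\pi)}=\rho_0,\qquad \mu^{(\pi)}_n(s,a)=\rho^{(\pi)}_n(s)\pi_n(a|s),\qquad \rho^{(\pi)}_{n+1}=F_n(\mu^{(\pi)}_n).$$
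A sequence of distributions $y=(y_0,\dots,y_n)$ is *feasible* if $My_0=\rho_0$ and $My_{k+1}=F_k(y_k)$ for $k<n$. Equivalently, $y=\mu^{(\pi)}_{0:n}$ for some policy $\pi$.

Let $V(\pi',\rho)$ be the expected total reward of one agent using $\pi'$ when the population sequence is fixed to $\rho$. The *exploitability* of $\pi$ is
$$\mathcal E(\pi)=\max_{\pi'}V(\pi',\rho^{(\pi)})-V(\pi,\rho^{(\pi)}).$$
A Nash equilibrium is a policy with $\mathcal E(\pi)=0$. One exists whenever $P$ and $r$ are continuous in $\rho$ [3, Prop. 1].

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. A sequence is treated as one long vector. Derivatives on a simplex are taken along zero-sum directions and represented by matrices that annihilate the all-ones vector $\mathbf 1$.

### 2.2 Imitation learning

The learner receives $m$ independent trajectories of agents in a population following an expert policy $\pi^E$. We write $\mu^E,\rho^E$ for the expert's sequences and $\hat\mu_n$ for the empirical state-action distribution at time $n$. The *Nash imitation gap* of the output $\pi^A$ is $\mathcal E(\pi^A)$.

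The learner never observes rewards. Unless stated otherwise, it may make *kernel queries*, each returning $P_n(\cdot|\cdot,\cdot,\rho)$ and its derivative at a chosen pair $(n,\rho)$. Running time counts these queries and arithmetic operations on real numbers.

### 2.3 Perturbed games

An adversary chooses a base game $(P^\circ,r^\circ,\rho_0^\circ)$ subject to the following assumption.

**Assumption 1.** The rewards satisfy $|r_n^\circ|\le1$. With respect to $\ell_1$ norms, $r_n^\circ(s,a,\cdot)$ is $L_r$-Lipschitz, $P_n^\circ(\cdot|s,a,\cdot)$ is $L_P$-Lipschitz, and the latter has an $L_P'$-Lipschitz derivative.

**Definition 1 (Perturbed game).** Draw all $Q_n(\cdot|s,a)$ uniformly from $\Delta_{\mathcal S}$ and all $\xi_n(s,a)$ uniformly from $[-1,1]$, independently. For $\sigma\in(0,1)$, the *$\sigma$-perturbation* of the base game is
$$P_n=(1-\sigma)P_n^\circ+\sigma Q_n,\qquad r_n=r_n^\circ+\sigma\xi_n,\qquad \rho_0=(1-\sigma)\rho_0^\circ+\sigma\mathbf 1/S.$$

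The perturbation is drawn once and does not depend on the population. Demonstrations, queries and exploitability all refer to the perturbed game. We let $\mathcal N$ denote its expected number of Nash equilibria. This number is finite (Appx. A.3), and it equals one when the equilibrium is almost surely unique.

Throughout, we set
$$d=HS^2A,\qquad \beta=SA(1+2L_P+L_P').$$
By the product rule, $F_n$ is $(1+L_P)$-Lipschitz in $\ell_1$, and $DF_n$ is $\beta$-Lipschitz in the Euclidean norm.

## 3 Related works

Ramponi et al. [1] bound the Nash imitation gap by three proxies. The bounds for BC and for adversarial imitation against the expert population carry a factor $(1+L_P)^H$. They explain that earlier methods, such as [4], essentially target the second proxy. Their third proxy, MFC-ADV, is $\max_n\|\mu_n^{(\pi^A)}-\mu_n^E\|_1$, and it carries a factor $O(H^2)$. Polynomially many demonstrations therefore suffice if one can search exhaustively over policies. Our contribution is to remove that search.

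Lambrecht and Laurière [5] extend the proxy bounds to common noise. Liao et al. [6] give statistical rates for recovering rewards from regularized equilibria. Neither result concerns the cost of matching occupancy measures. For MFC, Huang, Yardim and He [7] obtain sample bounds with an exponential factor in $H$, which they remove under a contraction assumption. Huang, He and Krause [8] prove an exponential query lower bound for tabular MFC. Exponential amplification of errors underlies the lower bounds in [9, 10], and our two examples use the same mechanism.

Finding a true orbit near noisy observations is also studied in dynamical systems and data assimilation. Our algorithm borrows the refinement of an entire approximate orbit [11, 12], the gradual lengthening of the time window [13], and Broyden's secant matrix [14]. The usual analyses of such refinements need a well-conditioned linearization, obtained for instance from hyperbolicity. We make no such assumption.

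The closest precedent for our probabilistic argument is in numerical linear algebra. Random triangular matrices are exponentially ill-conditioned [15], yet Cheung and Cucker [16] show that their *componentwise* condition numbers are polynomial with high probability. We need a related statement for null spaces, for perturbations of finite size, and for dependent entries. We prove it with fractional moments, a method from [17]. To handle the dependence of the expert on the noise, we integrate over the manifold of games and equilibria. This follows the approach used for condition numbers in [18] and for counting equilibria in [19].

## 4 Imitation in perturbed MFGs

Our main result concerns Algorithm 1, which is described in Section 4.2 (proof in Appx. A.1).

**Theorem 1.** *Let the base game satisfy Assumption 1, and let $\sigma,\delta\in(0,1)$. There is*
$$m_0=\mathrm{poly}(H,S,A,L_P,L_P',1/\sigma,1/\delta,\mathcal N)$$
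*such that the following holds with probability at least $1-2\delta$ over the perturbation. For every Nash equilibrium $\pi^E$ and every $m\ge m_0$, with probability at least $1-\delta$ over the demonstrations, Algorithm 1 returns a policy with*
$$\mathcal E(\pi^A)\le 4(1+L_r+HL_P)\,H\sqrt{\frac{SA}{m}}\,\Big(1+\sqrt{\ln(1/\delta)}\Big).\tag{1}$$
*The algorithm solves $O(H^2\log(2+L_P)+H\log(SAm))$ linear least-squares problems. Each has at most $SAH$ unknowns and is built from $O(H)$ kernel queries.*

*Suppose instead that $\pi^E$ is any policy fixed before the perturbation, with nonzero action probabilities at least $p_0$. Then the same statement holds with $1/p_0$ in place of $\mathcal N$ and with $\mathcal E(\pi^A)-\mathcal E(\pi^E)$ on the left of (1), simultaneously for all $L_r$-Lipschitz rewards bounded by $2$.*

In the first part, an adversary may select the equilibrium after seeing the perturbation. It may be deterministic at some states and mixed at others. The quantities $\sigma$ and $\mathcal N$ affect only the threshold $m_0$, and the algorithm does not need to know them.

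### 4.1 Regular policies: a condition number for imitation

Consider a policy that visits every state at every time, with occupancy sequence $\mu$. Let $\Sigma_k$ be the support of $\mu_k$, and fix a reference state $s_*$. Given matrices $D=(D_0,\dots,D_{n-1})$ of size $S\times SA$, let $T_n(D)$ be the space of sequences $z=(z_0,\dots,z_n)$, with $z_k$ supported on $\Sigma_k$, such that
$$Mz_0=0,\qquad \mathbf 1^\top z_{k+1}=0,\qquad (Mz_{k+1}-D_kz_k)(s)=0\qquad(k<n,\ s\ne s_*).\tag{2}$$
Let $\Pi_n(D)$ be the orthogonal projector onto $T_n(D)$. For $D^*=(DF_k(\mu_k))_{k<n}$, the system (2) is the linearization of the feasibility constraints at $\mu$.

**Definition 2 (Regular policy).** For $\kappa\ge1$, the policy is *$\kappa$-regular* if:

- **(R1)** every nonzero entry of $\mu$ is at least $1/\kappa$;
- **(R2)** for every $n<H$ and all $D,D'$ within $\|\cdot\|_\infty$-distance $1/\kappa$ of $D^*$,
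$$\|\Pi_n(D)-\Pi_n(D')\|\le\kappa\|D-D'\|_\infty .$$

Condition (R2) asks that the solution space of (2) turn slowly when the one-step Jacobians change. It places no bound on products of these Jacobians, or on the cost of correcting a residual in (2). This weak requirement is typically met (proof in Appx. A.3).

**Theorem 2.** *Let $\delta,q\in(0,1)$ and $\kappa=10^5d^7/(\sigma\delta q)^2$. There is an event $G$ with $\mathbb P(G)\ge1-\delta$ such that*
$$\mathbb E\big[\mathbb 1_G\cdot\#\{\text{Nash equilibria that are not }\kappa\text{-regular}\}\big]\le q\,\mathcal N .$$
*Moreover, a fixed policy with nonzero action probabilities at least $p_0$ is $(\kappa/p_0)$-regular with probability at least $1-\delta-q$.*

**Discussion.** As one coefficient of (2) runs over the real line, the solution space turns through a total angle of at most $180$ degrees. It can therefore turn quickly only on a small set of values of that coefficient. The proof extends this observation to simultaneous changes of all coefficients. It also shows that being an equilibrium cannot concentrate the coefficients on the exceptional set.

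The value of $\kappa$ in Theorem 2 does not involve $\mathcal N$. That factor enters Theorem 1 only because we require *every* equilibrium to be regular.

### 4.2 An efficient algorithm for regular experts

For $x,y\in\Delta_{\mathcal S\times\mathcal A}$ and $h=y-x$, define the secant matrix
$$B_k(x,y)=DF_k(x)+\big(F_k(y)-F_k(x)-DF_k(x)h\big)\frac{h^\top}{\|h\|^2},$$
with $B_k(x,x)=DF_k(x)$. It satisfies $B_k(x,y)(y-x)=F_k(y)-F_k(x)$. For sequences $x,y$ of length $n+1$, set
$$\Pi(x,y)=\Pi_n\big((B_k(x_k,y_k))_{k<n}\big).$$
Applying this projector to a vector is a linear least-squares problem.

> **Algorithm 1.** *Input:* $\hat\mu$ and a tolerance $\eta$.
>
> Let $\Sigma_k$ be the support of $\hat\mu_k$, and let $K=\lceil\log_2(3H^2\sqrt{SA}\,(1+L_P)^H/\eta)\rceil$.
>
> For $n=0,\dots,H-1$:
>
> 1. *Clone one step.* Set $\pi_n(a|s)=\hat\mu_n(s,a)/(M\hat\mu_n)(s)$ and compute $x=\mu^{(\pi)}_{0:n}$.
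> 2. *Correct the whole past.* Starting from $y=x$, repeat $K$ times: $y\leftarrow x+\Pi(x,y)(\hat\mu_{0:n}-x)$.
> 3. *Read off the policy.* Set $\pi_k(a|s)=y_k(s,a)/(My_k)(s)$ for all $k\le n$.
>
> Return $\pi^A=\pi$. If a step is undefined, return any policy.

The following guarantee is deterministic (proof in Appx. A.2).

**Theorem 3.** *Suppose that $\pi^E$ is $\kappa$-regular, that $\hat\mu$ vanishes outside the support of $\mu^E$, and that $\|\hat\mu-\mu^E\|\le\eta\le1/(48\beta^2\kappa)$. Then*
$$\|\mu^{(\pi^A)}-\mu^E\|\le2\eta.$$

Step 1 amplifies the error by one step of the dynamics. Step 2 brings it back to the level of the sampling error, so errors never compound. The factor $(1+L_P)^H$ from [1] appears only inside the logarithm that defines $K$.

Kernel queries can sometimes be replaced by interaction with the game. We call the interactions *pairwise* if each $P_n^\circ$ is affine in $\rho$ (proof in Appx. A.2).

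**Corollary 1.** *Suppose that the interactions are pairwise and the kernel is unknown, but the learner can deploy a policy $\pi$ and observe $\mu^{(\pi)}$ exactly. Then Theorem 1 holds with $(SA)^2$ deployments in place of all kernel queries, at polynomial additional cost.*

### 4.3 The adversarial formulation: almost convexity

Let $\mathcal R$ be the set of non-stationary, population-independent rewards bounded by one. Then $\|\hat\mu-\mu\|_1=\max_{f\in\mathcal R}\langle f,\hat\mu-\mu\rangle$. It was observed in [1] that convexity of the set of occupancy measures would allow this maximum to be exchanged with the minimum over policies. Regularity provides a local substitute for convexity (proof in Appx. A.2).

**Theorem 4.** *Let $\pi^E$ be $\kappa$-regular and let $\varrho\le1/(8\beta\kappa)$. Let $\mathcal K_\varrho$ be the set of occupancy sequences that lie within distance $\varrho$ of $\mu^E$ and vanish outside its support. Every point of $\mathrm{conv}(\mathcal K_\varrho)$ is within $4\beta\kappa\varrho^2$ of $\mathcal K_\varrho$. Consequently, for every $\hat\mu$,*
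$$0\le\min_{\mu\in\mathcal K_\varrho}\max_{f\in\mathcal R}\langle f,\hat\mu-\mu\rangle-\max_{f\in\mathcal R}\min_{\mu\in\mathcal K_\varrho}\langle f,\hat\mu-\mu\rangle\le4\sqrt{SAH}\,\beta\kappa\varrho^2 .$$

When $\varrho$ has the order $m^{-1/2}$ of the sampling error, the duality gap has order $1/m$. By Theorem 2, the constant is typically polynomial.

## 5 Two hard examples

One might suspect that the perturbation helps by removing the instability of the population. Our first example shows that it does not.

The "conformist MFG" has $\mathcal S=\mathcal A=\{0,1\}$ and a uniform initial distribution. Write $x=\rho(1)$, and let $\mathrm{maj}(x)=3x^2-2x^3$ be the probability that most of three random agents are in state $1$. Let $\psi(x)$ be $100(x-\frac12)$ clipped to $[-1,1]$. The base game is
$$P^\circ(1|0,a,\rho)=0.9\,\mathrm{maj}(x)+0.1a,\qquad P^\circ(1|1,a,\rho)=0.9\,\mathrm{maj}(x)+0.05,$$
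$$r^\circ(s,a,\rho)=-s\,\psi(x).$$
Agents drift toward the majority but prefer the less crowded state.

**Proposition 1.** *For $\sigma\le10^{-3}$, the perturbed conformist MFG has $\mathcal N=1$. Consider a learner that knows the base game, makes no kernel queries, and observes $m$ trajectories within the expert population. Each trajectory follows either $\pi^E$ or an adaptively chosen policy. Then*
$$\mathbb P\big(\mathcal E(\pi^A)\le0.01\big)\le\tfrac12+(11m+2/\sigma)(4/5)^{H-2}.$$

This covers BC and sample-based adversarial imitation against the expert population. Theorem 1 applies to the same game with polynomial complexity.

One might instead suspect that kernel queries make the problem easy. Our second example rules this out.

**Proposition 2.** *For all large $H$, there is a family of unperturbed games with two states, two actions and a unique equilibrium, satisfying Assumption 1 with absolute constants, with the following property. A learner that uses $m$ demonstrations and $k$ kernel queries, and achieves $\mathcal E(\pi^A)<0.05$ with probability $2/3$ in every game of the family, must have $m+k=\Omega((5/4)^{H/4})$.*

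Both propositions are proved in Appx. A.4.

## 6 Conclusion

We have shown that equilibria of randomly perturbed smooth MFGs can be imitated in polynomial time from polynomially many demonstrations, when the expected number of equilibria is polynomial. The population can remain exponentially unstable. What the perturbation provides is a nearly flat set of occupancy measures around the expert, on which linear algebra can replace mean-field control.

Several questions remain. We do not know whether the dependence on $\mathcal N$ is necessary when an adversary selects the equilibrium. Our perturbation is independent across time steps, and the proof does not cover a time-homogeneous one. We use exact kernel values or exact population observations, and we prove no upper bound for a simulator that returns only sampled trajectories. Finally, the exponents in $m_0$ are large, and we have not tried to optimize them.

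# Appendix

## A Proofs of the stated results

### A.1 From occupancy measures to exploitability

The first lemma is a summed form of [1, Theorem 5].

**Lemma 1.** *Let the reward be $L_r$-Lipschitz and bounded by $2$. For any policies $\pi^A,\pi^E$,*
$$\mathcal E(\pi^A)\le\mathcal E(\pi^E)+2(1+L_r+HL_P)\,\|\mu^{(\pi^A)}-\mu^E\|_1 .$$

*Proof.* Write $\rho^A=\rho^{(\pi^A)}$ and $\epsilon_n=\|\mu_n^{(\pi^A)}-\mu_n^E\|_1$, so that $\|\rho_n^A-\rho_n^E\|_1\le\epsilon_n$. Fix a policy $\pi'$, and let $W_n^A,W_n^E$ be its state value functions against the two populations. They are bounded by $2H$, so the Bellman equation gives
$$\|W_n^A-W_n^E\|_\infty\le(L_r+2HL_P)\epsilon_n+\|W_{n+1}^A-W_{n+1}^E\|_\infty .$$
The two best-response values thus differ by at most $(L_r+2HL_P)\sum_n\epsilon_n$. Writing values as sums against occupancy measures gives
$$|V(\pi^A,\rho^A)-V(\pi^E,\rho^E)|\le(2+L_r)\sum_n\epsilon_n.$$
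Adding the two bounds proves the lemma. ∎

**Proof of Theorem 1.** Apply Theorem 2 with $q=\delta/\mathcal N$. By Markov's inequality, with probability at least $1-2\delta$ all equilibria are $\kappa$-regular for
$$\kappa=10^5d^7\mathcal N^2/(\sigma^2\delta^4).$$
For a fixed policy, take $q=\delta$ and $\kappa=10^5d^7/(\sigma^2\delta^4p_0)$ instead.

We have $\mathbb E\|\hat\mu-\mu^E\|^2\le H/m$, and replacing one trajectory moves $\hat\mu$ by at most $\sqrt{2H}/m$. By McDiarmid's inequality, with probability at least $1-\delta$,
$$\|\hat\mu-\mu^E\|\le\eta:=\sqrt{H/m}\,\big(1+\sqrt{\ln(1/\delta)}\big).$$
Run Algorithm 1 with this $\eta$, and set $m_0=H(48\beta^2\kappa)^2(1+\sqrt{\ln(1/\delta)})^2$. For $m\ge m_0$, Theorem 3 gives $\|\mu^{(\pi^A)}-\mu^E\|_1\le2\sqrt{SAH}\,\eta$. Lemma 1 then yields (1). The algorithm applies $HK$ projections. ∎

### A.2 Proofs for regular experts

Let $\pi^E$ be $\kappa$-regular and put $R=1/(4\beta\kappa)$. Fix $n$, and abbreviate $\mu^E_{0:n}$ to $\mu^E$. Define
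$$\mathcal B=\{y=(y_0,\dots,y_n):\ \mathrm{supp}\,y_k\subseteq\Sigma_k,\ \mathbf 1^\top y_k=1,\ \|y-\mu^E\|\le R\}.$$
By (R1), the elements of $\mathcal B$ are sequences of probability distributions with supports exactly $\Sigma_k$.

**Lemma 2.** *For $x,y,y'\in\mathcal B$,*
$$\|\Pi(x,y)-\Pi(x,y')\|\le\frac{\|y-y'\|}{2R}.\tag{3}$$
*If $x$ is feasible, then $y$ is feasible if and only if $\Pi(x,y)(y-x)=y-x$.*

*Proof.* Fix $k$ and let $\zeta(h)=F_k(x_k+h)-F_k(x_k)-DF_k(x_k)h$. Then $\|\zeta(h)\|\le\beta\|h\|^2/2$ and $\|D\zeta(h)\|\le\beta\|h\|$. The map $h\mapsto h/\|h\|^2$ has a derivative of norm $\|h\|^{-2}$. Hence $\zeta(h)h^\top/\|h\|^2$ has a derivative of norm at most $3\beta/2$ for $h\ne0$, and it tends to zero with $h$. So $B_k(x_k,\cdot)$ is $2\beta$-Lipschitz. Also,
$$\|B_k(x_k,y_k)-DF_k(\mu_k^E)\|\le\tfrac\beta2\|y_k-x_k\|+\beta\|x_k-\mu_k^E\|\le2\beta R<1/\kappa .$$
Condition (R2) therefore applies and gives (3), because $2\beta\kappa=1/(2R)$.

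Now let $x$ be feasible. By the secant identity, the system (2) for $z=y-x$ says that $My_0=\rho_0$ and that $My_{k+1}$ agrees with $F_k(y_k)$ outside $s_*$. Both are probability vectors, so they then agree at $s_*$ as well. ∎

**Lemma 3.** *Let $x\in\mathcal B$ be feasible, and let $w$ be supported on the sets $\Sigma_k$. Suppose that both are within $R/2$ of $\mu^E$. Then*
$$\Gamma(y)=x+\Pi(x,y)(w-x)$$
*is a $\frac12$-contraction of $\mathcal B$ into itself. Its fixed point $y^*$ is feasible and satisfies $\|y^*-\mu^E\|\le\frac43\|w-\mu^E\|$.*

*Proof.* Since $\|w-x\|\le R$, the contraction estimate follows from (3). Since $\mu^E$ is feasible, Lemma 2 gives $\Pi(x,\mu^E)(\mu^E-x)=\mu^E-x$. Therefore
$$\Gamma(y)-\mu^E=\Pi(x,y)(w-\mu^E)+\big(\Pi(x,y)-\Pi(x,\mu^E)\big)(\mu^E-x).$$
Using (3) again,
$$\|\Gamma(y)-\mu^E\|\le\|w-\mu^E\|+\tfrac14\|y-\mu^E\|.$$
The blocks of $\Gamma(y)$ have the required supports and total mass one, so $\Gamma(\mathcal B)\subseteq\mathcal B$. At $y=y^*$, the same inequality gives the distance bound. Finally, $y^*-x$ lies in the range of $\Pi(x,y^*)$, so $y^*$ is feasible by Lemma 2. ∎

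**Proof of Theorem 3.** Since $\eta<1/\kappa$, the supports of $\hat\mu$ and $\mu^E$ coincide. We show by induction that, after stage $n$, the sequence $\mu^{(\pi)}_{0:n}$ is supported on the sets $\Sigma_k$ and lies within $2\eta$ of $\mu^E_{0:n}$.

*Step 1.* The induction hypothesis gives $\|Mx_n-\rho_n^E\|_1\le2(1+L_P)\sqrt{SA}\,\eta$. For $n=0$, the left side is zero. The distributions $x_n$ and $\hat\mu_n$ have the same action conditionals, so
$$\|x_n-\hat\mu_n\|_1=\|Mx_n-M\hat\mu_n\|_1\le3\beta\eta .$$
Thus $\|x-\mu^E_{0:n}\|\le2\eta+3\beta\eta+\eta\le6\beta\eta\le R/2$.

*Step 2.* Lemma 3 applies with $w=\hat\mu_{0:n}$. The last iterate $y$ is within $2^{-K}$ of a feasible sequence $y^*$, and $\|y^*-\mu^E_{0:n}\|\le4\eta/3$.

*Step 3.* Let $\mu$ be the occupancy sequence of the policy read from $y$. Put $e_k=\|\mu_k-y_k^*\|_1$ and $e_{-1}=0$. Since $\mu_k$ and $y_k$ have the same conditionals,
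$$e_k\le\|M\mu_k-My_k^*\|_1+2\|y_k-y_k^*\|_1\le(1+L_P)e_{k-1}+2\sqrt{SA}\,2^{-K}.$$
The second inequality uses the feasibility of $\mu$ and $y^*$. It follows that
$$\sum_{k\le n}e_k\le2H^2\sqrt{SA}\,(1+L_P)^H2^{-K}\le2\eta/3,$$
which completes the induction. ∎

**Proof of Theorem 4.** Let $w=\sum_i\lambda_iz^i$ be a convex combination of points of $\mathcal K_\varrho$. Apply Lemma 3 with $n=H-1$ and $x=\mu^E$. The fixed point satisfies $y^*-\mu^E=\Pi(\mu^E,y^*)(w-\mu^E)$, so $y^*\in\mathcal K_\varrho$. By Lemma 2,
$$w-y^*=\sum_i\lambda_i\big(\Pi(\mu^E,z^i)-\Pi(\mu^E,y^*)\big)(z^i-\mu^E).$$
By (3), this vector has norm at most $\varrho^2/R=4\beta\kappa\varrho^2$.

The min–max in the statement is the $\ell_1$-distance from $\hat\mu$ to $\mathcal K_\varrho$. By the minimax theorem, the max–min is the $\ell_1$-distance to $\mathrm{conv}(\mathcal K_\varrho)$. The bound on their difference follows. ∎

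**Proof of Corollary 1.** Each $F_n$ is a quadratic polynomial. Deploy $(SA)^2$ independent, uniformly random policies, and solve the linear equations $F_n(\mu_n^{(\pi)})=M\mu_{n+1}^{(\pi)}$ for its coefficients. We check that this determines what the algorithm needs.

Let $n\ge1$. Under the uniform policy, $\rho_{n-1}$ is almost surely positive and is independent of $Q_{n-1}$. Fix two actions $a\ne b$. The $S$ vectors
$$P_{n-1}(\cdot|s,a,\rho_{n-1})-P_{n-1}(\cdot|s,b,\rho_{n-1}),\qquad s\in\mathcal S,$$
have a joint density, so they almost surely span the zero-sum subspace. Varying $\pi_{n-1}$ and $\pi_n$ then shows that the reachable $\mu_n$ contain an open subset of the simplex.

A quadratic that is nonzero on the simplex therefore gives a nonzero polynomial in $\pi$, which is almost surely nonzero at a random policy. Each deployment thus lowers the dimension of the space of quadratics vanishing on the data, until that space is trivial. Its initial dimension is at most $(SA)^2$.

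For $n=0$, the same argument determines $F_0$ on $\{\mu:M\mu=\rho_0\}$. The iterates and the system (2) use $F_0$ only on this set. ∎

### A.3 Proof of Theorem 2

Set
$$\tau=\frac{\delta}{dS},\qquad \ell=\frac{\sigma\tau}{16SAH},\qquad \phi=\frac{(S+1)^2}{\ell}\le\frac{36d^3}{\sigma\delta}.$$
Let $G$ be the event that all entries of $Q$ are at least $\tau$ and that $\|\xi\|_\infty\le1-\tau$. A coordinate of a uniform point of $\Delta_{\mathcal S}$ is below $\tau$ with probability at most $(S-1)\tau$. A union bound gives $\mathbb P(G^c)\le dS\tau=\delta$. On $G$, every policy satisfies $\rho_n^{(\pi)}(s)\ge\sigma\tau$ for all $n,s$.

**Step 1: counting equilibria by an integral.** Fix supports $\Sigma=(\Sigma_n)_n$ containing at least one action for each state and time. We consider parameters $\theta=(Q,\pi,U,g)$. Here $\pi$ vanishes outside $\Sigma$, $U=(U_n(s))$ belongs to $\mathbb R^{SH}$, and $g=(g_n(s,a))$ vanishes on $\Sigma$. With $\rho=\rho^{(\pi)}$, define $\xi=\Psi_Q(\pi,U,g)$ by
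$$\sigma\xi_n(s,a)=U_n(s)-g_n(s,a)-r_n^\circ(s,a,\rho_n)-\sum_{s'}P_n(s'|s,a,\rho_n)U_{n+1}(s').\tag{4}$$
The last term is absent for $n=H-1$. The domain of $\Psi_Q$ has dimension
$$(|\Sigma|-SH)+SH+(SAH-|\Sigma|)=SAH,$$
which is also the dimension of $\xi$.

Let $X$ be the set of $\theta$ such that $Q>0$, $\pi>0$ on $\Sigma$, $g\ge0$ and $\|\xi\|_\infty<1$. On $X$, equation (4) says that $U$ is the optimal value function against $\rho$ and that $g$ lists the action gaps. In particular, $\|U\|_\infty\le2H$.

When $Q>0$, every state has positive mass. A policy is then an equilibrium exactly when it uses only actions with gap zero. Points of $X$ therefore correspond bijectively to pairs consisting of a perturbation in the interior of its range and an equilibrium with support $\Sigma$.

The area formula [20] states that $\int_E|\det D\Psi|=\int\#(E\cap\Psi^{-1}(\xi))\,d\xi$ for a locally Lipschitz map $\Psi$ between Euclidean spaces of equal dimension. Let $J=\det D\Psi_Q$, and let $c$ be the constant density of $(Q,\xi)$. For a Borel set $E\subseteq X$, the expected number of equilibria with parameters in $E$ is therefore
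$$\nu(E)=c\int_E|J(\theta)|\,d\theta .$$
The sum of $\nu(X)$ over all supports is $\mathcal N$. It is finite because $X$ is bounded and $J$ is bounded on $X$.

We compute $J$ by the chain rule, setting the derivative of $r_n^\circ$ to zero where it does not exist. This changes $J$ only on a null set. Indeed, $r_n^\circ$ is differentiable almost everywhere by Rademacher's theorem, $\rho_0$ is constant, and $\rho_n$ has a density under random $Q$ for each fixed $\pi$ and $n\ge1$.

It remains to prove, for each $\Sigma$, that the non-regular parameters whose perturbation lies in $G$ have measure at most $q\,\nu(X)$.

**Step 2: two families of moves.** Allow $Q$ and $\pi$ to have signed entries, still summing to one. Let $Y\supseteq X$ be the open set of parameters for which the recursion for $\rho$ stays in the interior of the simplex. We view $Q_k$ as a matrix with columns indexed by state-action pairs. The following moves on $Y$ keep $U$ and $g$ fixed, while $\xi$ changes according to (4).

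*Jacobian moves.* Let $t=(t_k)_{k\le H-2}$, where $t_k$ is an $S\times SA$ matrix with zero column sums. Its coordinates are its entries outside row $s_*$, and there are at most $d$ coordinates in total. Define $\Phi_t$ by
$$\sigma Q_k\mapsto\sigma Q_k+t_k-t_k\mu_k\mathbf 1^\top,\qquad \mu=\mu^{(\pi)}.$$
The added matrix annihilates $\mu_k$, so the whole sequence $\mu$ is unchanged. On zero-sum vectors, $DF_k(\mu_k)$ increases by $t_k$. The increment of $Q_k$ depends only on $t$, $\pi$ and $Q_0,\dots,Q_{k-1}$. Hence $\Phi_t$ has a triangular Jacobian with unit diagonal.

*Policy moves.* Fix $k$, $s$ and distinct actions $a,b$ with $(s,a),(s,b)\in\Sigma_k$. Put
$$v=\rho_k(s)\big(P_k(\cdot|s,a,\rho_k)-P_k(\cdot|s,b,\rho_k)\big).$$
For $t\in\mathbb R$, let $\Phi_t$ add $t$ to $\pi_k(a|s)$, subtract $t$ from $\pi_k(b|s)$, and subtract $tv\mathbf 1^\top$ from $\sigma Q_k$. For $k=H-1$, only the policy changes.

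The changes of policy and kernel have opposite effects on $\rho_{k+1}$, so $\rho$ is unchanged. The differences between columns of $Q_k$ are unchanged, and hence so is $v$. Take these differences and one column as coordinates for $Q_k$. The move is then a translation by an amount that depends only on coordinates left fixed.

In both families, $\Phi_t\Phi_{t'}=\Phi_{t+t'}$ and each $\Phi_t$ preserves Lebesgue measure on $Y$. For any box $C$ of values of $t$, Fubini's theorem gives
$$\nu(E)=\frac{c}{|C|}\int_Y\int_C(\mathbb 1_E|J|)(\Phi_t\theta)\,dt\,d\theta.\tag{5}$$

Consider a move whose coordinates are at most $\ell$ in absolute value, starting from a point of $X$ whose perturbation lies in $G$. Each column of $\sigma Q$ changes by at most $4S\ell$ in $\ell_1$. By (4), each entry of $\sigma\xi$ changes by at most $8SH\ell$. Both bounds are smaller than $\sigma\tau$. Therefore:
$$\text{such a move stays in }X\text{, provided that }\pi\text{ stays positive on }\Sigma.\tag{6}$$

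**Step 3: the density along a move.** We claim that $J(\Phi_t\theta)$ is a polynomial of degree at most $S$ in each scalar coordinate of $t$.

Vary one such coordinate, also denoted by $t$, acting at time $k$. Let $(\dot\pi,\dot U,\dot g)$ be a tangent vector, and write $\partial$ for differentiation in the population argument. Then $\dot\rho_0=0$, and $D\Psi_Q$ is given by
$$\dot\mu_n(s,a)=\pi_n(a|s)\dot\rho_n(s)+\rho_n(s)\dot\pi_n(a|s),$$
$$\dot\rho_{n+1}=P_n\dot\mu_n+\sum_{s,a}\mu_n(s,a)\,\partial P_n(\cdot|s,a)\,\dot\rho_n,$$
$$\sigma\dot\xi_n(s,a)=\dot U_n(s)-\dot g_n(s,a)-(P_n^\top\dot U_{n+1})(s,a)-\big(\partial r_n^\circ(s,a)+U_{n+1}^\top\partial P_n(\cdot|s,a)\big)\dot\rho_n .$$
All kernels and derivatives here are evaluated at $\rho_n$. The moves preserve $\rho$ and $U$, and $\partial P_n$ does not involve $Q$. So $t$ enters in only two ways.

First, $P_k$ changes by $t$ times a matrix of rank at most one. This affects the term $P_k^\top\dot U_{k+1}$.

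Second, $\dot\rho_{k+1}$ changes, and it is affine in $t$. For a Jacobian move, this holds because $\dot\mu_k$ is unchanged. For a policy move, $\mu_k$ and $\dot\mu_k$ are affine in $t$, and the change $-tv\mathbf 1^\top$ of $P_k$ annihilates the zero-sum vector $\dot\mu_k$. The vector $\dot\rho_{k+1}$ lies in a space of dimension $S-1$, and its propagation to later times does not involve $t$.

Thus $D\Psi_Q$ changes by $t$ times a fixed matrix of rank at most $S$, which proves the claim. By Lemma 4 below, on any interval of length $\ell$, the probability density proportional to $|J(\Phi_t\theta)|$ is at most $\phi$. Intervals on which $J$ vanishes identically contribute nothing to (5).

**Step 4: condition (R2).** Fix $n$. Let $E\subseteq X$ consist of the points whose perturbation lies in $G$ and at which (R2) fails for this $n$. Use (5) with Jacobian moves and the cube $C$ on which every coordinate ranges over $[0,\ell]$.

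Fix $\theta$ for which the inner integral is positive. By (6), $\Phi_t\theta\in X$ for all $t\in C$. Draw $t\in C$ with density proportional to $|J(\Phi_t\theta)|$. By Step 3, each coordinate has conditional density at most $\phi$ given the others.

The space $T_n(D)$ depends only on how the matrices $D_k$ act on zero-sum vectors. So (R2) at $\Phi_t\theta$ is the Lipschitz condition for $\Pi_n$ around $D^*(\theta)+t$. Each coordinate of $t$ occurs in at most one entry of the matrix of the system (2).

That matrix has full row rank for every $D$. Indeed, it is block triangular, and its diagonal blocks are surjective because each state has an action in each $\Sigma_k$. Lemma 5 below therefore bounds the probability that $\Phi_t\theta\in E$ by $17d\sqrt{\phi/\kappa}$. Applying (5) to $E$ and to $X$ gives
$$\nu(E)\le17d\sqrt{\phi/\kappa}\ \nu(X).\tag{7}$$

**Step 5: condition (R1).** Let $p=1/(\kappa\sigma\tau)$. Our choice of $\kappa$ gives $\phi p<1$, so $p<\ell<1/A$. If (R1) fails on $G$, there are $k,s,a,b$ such that
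$$0<\pi_k(a|s)<p,\qquad \pi_k(b|s)\ge1/A .$$
Fix these indices. Let $E\subseteq X$ be the corresponding set of points with perturbation in $G$, and use the associated policy move.

Suppose that $\Phi_{t_0}\theta\in E$ for some $t_0\in[-1,1]$. Consider the interval of values of $t$ for which the moved probability $\pi_k(a|s)$ lies in $(0,\ell)$. This interval has length $\ell$, contains $t_0$ and lies in $[-2,2]$. By (6), it is mapped into $X$. The values mapped into $E$ lie in a subinterval of length $p$. Step 3 gives
$$\int_{-1}^1(\mathbb 1_E|J|)(\Phi_t\theta)\,dt\le\phi p\int_{-2}^2(\mathbb 1_X|J|)(\Phi_t\theta)\,dt .$$
This inequality is trivial when no such $t_0$ exists. Integrating over $\theta$ and using (5), we obtain
$$\nu(E)\le2\phi p\,\nu(X).\tag{8}$$

**Final bound.** Sum (7) over at most $d$ values of $n$, and sum (8) over at most $d^2$ tuples $(k,s,a,b)$. Since $p\le d^2/(\kappa\sigma\delta)$, the resulting fraction of $\nu(X)$ is at most
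$$17d^2\sqrt{\phi/\kappa}+2d^2\phi p\le\frac{102\,d^{7/2}}{\sqrt{\kappa\sigma\delta}}+\frac{72\,d^7}{\kappa\sigma^2\delta^2}\le q .$$
Summing over supports proves the first assertion.

For a fixed policy, repeat Step 4 with $\theta=Q$ and $J\equiv1$. The probability that $G$ holds and (R2) fails is then at most $q$. On $G$, the nonzero entries of $\mu$ are at least $\sigma\tau p_0\ge p_0/\kappa$. Since (R2) is preserved when $\kappa$ increases, the second assertion follows. ∎

### A.4 Proofs for the two examples

In this subsection, $x_n=\rho_n(1)$ and $u_n=\pi_n(1|0)$. We use the identity $\mathcal E(\pi)=\sum_{n,s,a}\mu_n^{(\pi)}(s,a)g_n(s,a)$, where $g$ lists the optimal action gaps against $\rho^{(\pi)}$. It follows by telescoping the Bellman equation.

**Proof of Proposition 1.** Let $I=(0.49,0.51)$. The population evolves by
$$x_{n+1}-\tfrac12=(1-\sigma)\big[0.9(\mathrm{maj}(x_n)-\tfrac12)+0.1(1-x_n)(u_n-\tfrac12)\big]+\sigma\big((Q_n\mu_n)(1)-\tfrac12\big).$$
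For $x_n\in I$, the choice $u_n=0$ gives $x_{n+1}<0.49$, and $u_n=1$ gives $x_{n+1}>0.51$. For a fixed policy, the map $x_n\mapsto x_{n+1}$ has slope at least $5/4$ on $I$.

Let $\Lambda_n$ be the optimal value of state $1$ minus that of state $0$, with $\Lambda_H=0$. The majority term is common to all state-action pairs and cancels in this difference. Hence
$$\Lambda_n=-\psi(x_n)+e_n(\Lambda_{n+1}),\qquad |e_n(\Lambda)|\le0.002+0.051|\Lambda|,\tag{9}$$
where the function $e_n$ depends only on $(Q_n,\xi_n)$. By induction, $|\Lambda_n|\le1.06$ and $|e_n(\Lambda_{n+1})|\le0.06$.

In state $0$, the advantage of action $1$ over action $0$ is
$$c_n\Lambda_{n+1}+\sigma\big(\xi_n(0,1)-\xi_n(0,0)\big),\tag{10}$$
where $c_n=P_n(1|0,1,\rho)-P_n(1|0,0,\rho)\in[0.098,0.101]$ does not depend on $\rho$.

*Leaving $I$ is costly.* Suppose that $x_n\in I$ and $x_{n+1}\ge0.51$. Comparison with $u_n=0$ gives $c_n\mu_n(0,1)\ge0.02$, so $\mu_n(0,1)\ge0.19$. Also $\Lambda_{n+1}\le-0.94$, so (10) is at most $-0.09$. Hence $\mathcal E(\pi)>0.01$. An exit at the lower end is symmetric.

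*Uniqueness.* An equilibrium must therefore stay in $I$, which forces $0<u_n<1$ for $n\le H-2$. So (10) vanishes, and this determines $\Lambda_1,\dots,\Lambda_{H-1}$. Equation (9) then determines $x_1,\dots,x_{H-1}$. The actions in state $1$ and at the last time are almost surely determined, because the corresponding reward perturbations make ties a null event. The dynamics then determine each $u_n$.

*Two nearby games.* Let $\gamma=(4/5)^{H-2}$. Pair each perturbation with the one obtained by adding $\gamma/\sigma$ to all four numbers $Q_0(1|s,a)$. This translation stays within the range of $Q$, except on a set of probability at most $4\gamma/\sigma$.

By the preceding description, the two equilibria have the same population sequence. Their policies differ only in $u_0$, by $2\gamma/c_0\le21\gamma$. Each observed trajectory can thus be coupled with failure probability at most $22\gamma$.

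Under any fixed policy, the two values of $x_1$ differ by $\gamma$. If both populations stayed in $I$, the two values of $x_{H-1}$ would differ by at least $\gamma(5/4)^{H-2}=1$, which is impossible. So no policy succeeds in both games, and the two success probabilities sum to at most $1+22m\gamma$. Averaging over the perturbation gives the stated bound. ∎

**Proof of Proposition 2.** Let $w=(4/5)^{(H-3)/2}$, $N=\lfloor w^{-1/2}\rfloor$ and $b(v)=\max(0,1-v^2)^2$. The games are indexed by $x^*\in\{\frac12+2wj:1\le j\le N\}$ and $\chi\in\{0,1\}$. They have $x_0=\frac12$ and
$$P_0(1|0,a,\rho)=\tfrac14+\tfrac a2,\qquad P_0(1|1,a,\rho)=\tfrac12,$$
$$P_1(1|s,a,\rho)=\tfrac12+w^2\Big(1-b\Big(\frac{x-x^*}{w}\Big)\Big),$$
$$P_n(1|s,a,\rho)=0.05+0.9\,\mathrm{maj}(x)\qquad(n\ge2).$$
The rewards are
$$r_0=-\frac{sa}{10},\qquad r_1=s(x^*-x)-\frac a{10},\qquad r_{H-1}=a\Big(\chi\big(x-\tfrac12\big)-\frac1{10}\Big),$$
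and $r_n=-a/10$ at the other times. For large $H$, Assumption 1 holds with absolute constants and $x^*\in(\frac38,\frac58)$.

We have $x_1=\frac38+\frac{u_0}4$. At time $0$, the advantage of action $1$ in state $0$ is $(x^*-x_1)/2$. So the equilibrium is unique. It has $x_1=x^*$ and $x_n=\frac12$ for $n\ge2$, and it plays action $0$ at all other state-time pairs.

Suppose that a policy has $|x_1-x^*|\ge w$. Then $x_2=\frac12+w^2$. The offset $y_n=x_n-\frac12$ follows the increasing map $y\mapsto1.35y-1.8y^3$, which is at least $\frac54y$ on $[0,0.2]$. Hence $x_{H-1}\ge0.7$. At the last step, action $\chi$ is then better than the other action by at least $0.1$. Such a policy has exploitability below $0.05$ for at most one value of $\chi$.

Draw $(x^*,\chi)$ uniformly. Compare the true experiment with a reference experiment in which kernel queries are answered with $b\equiv0$ and demonstrations come from the expert for $x^*=\frac12$. The expert's $u_0$ is within $8\sqrt w$ of $\frac12$, so the demonstrations can be coupled with failure probability at most $8m\sqrt w$.

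The reference experiment is independent of $(x^*,\chi)$, and the intervals $(x^*-w,x^*+w)$ are disjoint. So the probability that one of its $k$ queries, or the value $x_1$ of its output, falls in the true interval is at most $(k+1)/N$. Outside these events the two experiments coincide. The success probability is therefore at most
$$\tfrac12+8m\sqrt w+(k+1)/N .$$
For this to reach $2/3$, we need $m+k=\Omega(w^{-1/2})$. ∎

### A.5 Auxiliary lemmas

The first lemma is a classical inequality for polynomials.

**Lemma 4.** *If $f$ is a polynomial of degree at most $S$ and $I$ is an interval, then $\max_I|f|\le(S+1)^2|I|^{-1}\int_I|f|$.*

*Proof.* Rescale to $I=[-1,1]$ and expand $f$ in Legendre polynomials, which are bounded by one there. The coefficient of degree $j$ has absolute value at most $\frac{2j+1}2\int_I|f|$. Sum over $j\le S$. ∎

The second lemma controls the null space of a random matrix without any bound on its singular values.

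**Lemma 5.** *Let $t$ be a random vector with at most $d$ coordinates, each having conditional density at most $\phi$ given the others. Let $L(t)$ be a matrix that is affine in $t$, with each coordinate occurring in at most one entry. Suppose that $L(t)$ has full row rank for every $t$, and let $\Pi(t)$ be the orthogonal projector onto its null space. With probability at least $1-17d\sqrt{\phi/\kappa}$,*
$$\|\Pi(t+u)-\Pi(t+u')\|\le\kappa\|u-u'\|_\infty\qquad\text{whenever }\|u\|_\infty,\|u'\|_\infty\le1/\kappa .$$

*Proof.* We may assume that $17d\sqrt{\phi/\kappa}<1$.

*Fractional moments.* Let $f$ be a vector-valued function that is affine in each coordinate separately. For a set $I$ of coordinates, let $\partial_If$ be the corresponding mixed derivative. We claim that
$$\mathbb E\left(\frac{\|\partial_If(t)\|}{\|f(t)\|}\right)^{1/2}\le(3\sqrt\phi)^{|I|},\tag{11}$$
where a ratio with zero numerator is read as zero.

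The claim is clear for $I=\emptyset$. Otherwise, choose $i\in I$ and condition on all coordinates except $t_i$. This fixes $\partial_if$ and $\partial_If$. Projecting onto the direction of $\partial_if$ shows that $\|f\|\ge|t_i-t^0|\,\|\partial_if\|$ for some fixed number $t^0$. The density bound gives
$$\mathbb E\big[|t_i-t^0|^{-1/2}\,\big|\,(t_j)_{j\ne i}\big]\le\phi\int_{-1/(2\phi)}^{1/(2\phi)}|v|^{-1/2}dv\le3\sqrt\phi .$$
So the left side of (11) is at most $3\sqrt\phi\ \mathbb E(\|\partial_If\|/\|\partial_if\|)^{1/2}$. Induction, applied to $\partial_if$ and $I\setminus\{i\}$, proves the claim.

*The vector of minors.* Let $\omega(t)$ be the vector of maximal minors of $L(t)$. It is affine in each coordinate and never vanishes. Put $\alpha=2/\kappa$ and
$$Z=\sum_{I\ne\emptyset}\left(\alpha^{|I|}\frac{\|\partial_I\omega(t)\|}{\|\omega(t)\|}\right)^{1/2}.$$
By (11),
$$\mathbb EZ\le(1+3\sqrt{\phi\alpha})^d-1\le6d\sqrt{\phi\alpha}.$$
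Hence $Z\le\frac12$ except with probability at most $12d\sqrt{\phi\alpha}\le17d\sqrt{\phi/\kappa}$. On this event,
$$\sum_{I\ne\emptyset}\alpha^{|I|}\|\partial_I\omega(t)\|\le Z^2\|\omega(t)\|\le\tfrac14\|\omega(t)\| .$$

Write $u^I=\prod_{i\in I}u_i$, so that $\omega(t+u)=\sum_Iu^I\partial_I\omega(t)$. If $\|u\|_\infty,\|u'\|_\infty\le\alpha/2$ and $I\ne\emptyset$, then
$$|u^I-u'^I|\le|I|(\alpha/2)^{|I|-1}\|u-u'\|_\infty\le\alpha^{|I|-1}\|u-u'\|_\infty .$$
It follows that
$$\|\omega(t+u)\|\ge\tfrac34\|\omega(t)\|,\qquad \|\omega(t+u)-\omega(t+u')\|\le\frac{\|\omega(t)\|}{4\alpha}\|u-u'\|_\infty .$$
The angle $\vartheta$ between $\omega(t+u)$ and $\omega(t+u')$ therefore satisfies $\sin\vartheta\le\|u-u'\|_\infty/(3\alpha)$.

*From minors to projectors.* By the Cauchy–Binet formula, $|\cos\vartheta|$ is the product of the cosines of the principal angles between the row spaces of $L(t+u)$ and $L(t+u')$. The largest principal angle thus has sine at most $\sin\vartheta$. That sine equals $\|\Pi(t+u)-\Pi(t+u')\|$. Since $1/(3\alpha)\le\kappa$, the lemma follows. ∎
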